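\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\td}{\mathrm{td}}
\newcommand{\bu}{\mathrm{bu}}
\newcommand{\cL}{\mathcal L}

\title{\bf How deep can a hierarchy be recovered at bounded degree?\\ Sharp statistical and computational thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchy of communities can be sought from the top, by splitting large groups, or from the bottom, by growing small ones. We determine how deep the two strategies reach in a hierarchical stochastic block model with $N$ nodes, bounded average degree, and a regular tree whose depth and branching may grow with $N$. Let $\lambda(x)$ be the mean number of neighbours of a node in its own community of size $N^x$. The information-theoretic threshold for weakly recovering these communities is the percolation threshold $\lambda(x)=1$. Above it, they can be recovered in polynomial time if every $y>x$ admits a $z<y$ with
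\[
\lambda(z)>\lambda(y)^{\min\{1/2,\;z/y\}}.
\]
If this condition fails strictly at some $y$, then polynomials of degree $N^{c}$ do no better than a trivial estimator. The exponent $1/2$ is attained by a top-down step and the exponent $z/y$ by a bottom-up step, and some hierarchies call for both. When $\lambda$ is continuous, every depth that percolates is recoverable in polynomial time.
\end{abstract}

\section{Introduction}

Large networks often contain communities at many scales, each nested in the next, although each node has only a few neighbours. Hierarchical community detection aims to recover this nested structure. \emph{Top-down} algorithms find large communities first and then look inside them. \emph{Bottom-up} algorithms start from small groups and combine them.

Dreveton, Kuroda, Grossglauser and Thiran~\cite{DKGT} asked when the second strategy beats the first. They studied the \emph{hierarchical stochastic block model} (HSBM) with a fixed tree, and found the threshold for exact recovery at each depth, which lies at logarithmic degree. Their bounded-degree theorem assumes that the smallest communities have already been estimated, with a prescribed pattern of errors. They also asked whether top-down methods have any guarantee below logarithmic degree.

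We study bounded degree when the tree grows with the network, and we assume no initial estimator. For every depth with polynomially many communities we find two thresholds, both with exact constants.

The first is information-theoretic. A depth can be recovered if its communities percolate, and it cannot if they are subcritical (Theorem~\ref{thm:it}). The rest of the hierarchy plays no role.

The second is computational, and it involves the whole hierarchy (Theorem~\ref{thm:comp}). To reach a given depth, an algorithm must get past every larger scale. A top-down step gets past a scale when the Kesten--Stigum condition holds inside the communities of that scale. A bottom-up step gets past it when some smaller communities have shorter internal distances. If at one scale both conditions fail, then low-degree polynomials fail at every depth below it. This answers the question of~\cite{DKGT} in our setting: bottom-up beats top-down at the scales where only the second condition holds. That requires sub-communities smaller than the square root of the enclosing community.

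Section~\ref{sec:hcd} describes the two steps. Section~\ref{sec:it} defines the model and gives the information-theoretic threshold, and Section~\ref{sec:comp} gives the computational one. Section~\ref{sec:disc} discusses earlier work. The proofs are in the appendices.

\paragraph{Notations}
The graph is $G$ and its adjacency matrix is $A$. We write $\one_B$ for the indicator vector of a set $B$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Paths are self-avoiding. The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line. Inequalities are meant for large $N$, and $\log 0=-\infty$.

\section{Hierarchical Community Detection in Sparse Graphs}\label{sec:hcd}

Our algorithm assigns no node to a community until the very end. Instead it maintains a subgraph $H$ of $G$. Suppose that almost no edge of $H$ leaves a community of size $N^y$. A step uses $H$ to build a short \emph{list} of pairs of nodes that may share a community of a smaller size $N^x$. The next subgraph consists of the edges $e$ that appear on the list when the whole computation is repeated without $e$. An edge between distant nodes cannot be predicted from the rest of the graph, so it is nearly always discarded. The fraction of errors stays polynomially small, which lets us compose steps with no loss in the threshold.

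\subsection{Divisive (\textit{top-down}) Step}
\begin{enumerate}
\item Form the matrix of pairs joined in $H$ by a path of length $\ell\approx\sqrt{\log N}$, and keep the eigenvectors whose eigenvalues are well above $\lambda(y)^{\ell/2}$.
\item Use a few held-out edges to reduce their span to dimension about $N^{1-x}$.
\item List the large entries of the resulting low-rank matrix.
\end{enumerate}
A community of size $N^x$ has Rayleigh quotient about $\lambda(x)^\ell$, so this step works when $\lambda(x)^2>\lambda(y)$.

\subsection{Agglomerative (\textit{bottom-up}) Step}
\begin{enumerate}
\item Start from a small ball of $H$ around each node.
\item Attach further balls along held-out edges, until the group is large enough to cover a community of size $N^x$.
\item List each node with the members of its group.
\end{enumerate}
Covering the community takes distance $x\log N/\log\lambda(x)$. By then the group has about $N^{x\log\lambda(y)/\log\lambda(x)}$ members. The step makes progress when this is less than $N^y$.

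\section{Weak Recovery at Intermediate Depths}\label{sec:it}

\subsection{Hierarchical Stochastic Block Model}

\begin{definition}
Let $b_1,\dots,b_d\ge2$ be integers and $0<p_0\le p_1\le\dots\le p_d<1$. Each node $i\in[N]$ receives an independent uniform label $\sigma_i\in[b_1]\times\dots\times[b_d]$. The \emph{communities at depth $q$} are the $K_q=b_1\cdots b_q$ classes of nodes whose labels share their first $q$ digits. Given the labels, each pair is an edge independently with probability $p_q$, where $q$ is the length of the longest common prefix of its two labels.
\end{definition}

All parameters may depend on $N$. Taking every $b_q=2$ gives the binary tree model of~\cite{Li,DKGT}. With $p_{-1}=0$, put
\[
n_q=\frac N{K_q},\qquad x_q=\frac{\log n_q}{\log N},\qquad w_q=n_q(p_q-p_{q-1}),\qquad \Lambda_q=\sum_{u\ge q}w_u .
\]
We call $x_q$ the \emph{scale} of depth $q$. The number $w_q$ is the part of the degree contributed by depth $q$, and the average degree is asymptotic to $\Lambda_0$.

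\begin{assumption}[Bounded degree]\label{as:1}
There is a constant $x_{\min}>0$ with $x_d\ge x_{\min}$, and the measures $\mu_N=\sum_q w_q\delta_{x_q}$ converge weakly to a finite measure $\mu$. The \emph{degree profile} is $\lambda(x)=\mu([0,x])$.
\end{assumption}

\begin{assumption}[Each jump comes from one depth]\label{as:2}
If $\lambda$ jumps at $y$, there is $\eta>0$ such that, for large $N$, exactly one depth $q$ has $|x_q-y|<\eta$.
\end{assumption}

At bounded degree, the convergence in Assumption~\ref{as:1} always holds along a subsequence. The assumptions cover trees of fixed depth with polynomial branching, binary trees of logarithmic depth with a continuous profile, and mixtures of the two. Estimators may depend on the parameters.

\subsection{Information-Theoretic Threshold}

An estimator for depth $q$ outputs disjoint clusters of nodes. Its \emph{accuracy} is the largest value of $N^{-1}\sum|B\cap\widehat B|$ over matchings between communities $B$ at depth $q$ and clusters $\widehat B$. It achieves \emph{weak recovery} if its accuracy exceeds a positive constant with probability tending to one.

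A depth with $p_q=p_{q-1}$ leaves no trace in the graph. In the positive results we therefore ask that $q$ be \emph{visible}, meaning $w_q\ge N^{-o(1)}$.

\begin{theorem}\label{thm:it}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $q=q_N$ satisfy $x_q\to x\in(0,1)$.
\begin{enumerate}[(i)]
\item If $\lambda(x)<1$, the accuracy of every estimator for depth $q$ tends to zero in probability.
\item If $\lambda(x)>1$ and $q$ is visible, weak recovery at depth $q$ is possible.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:it} in Appendix~\ref{app:it}. The estimator does more than weak recovery. It finds a set $U$ of $\Omega(N)$ nodes and clusters $U$ with only $o(N)$ mistakes. The same $U$ serves for every smaller visible depth, so the upper part of the hierarchy is recovered on $U$. This also holds for the efficient estimator below.

\section{Recovery in Polynomial Time}\label{sec:comp}

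\subsection{Computational Threshold}

For a scale $y$ with $\lambda(y)>1$, define
\[
J^{\td}(y)=\frac{2\log\lambda(y-)}{\log\lambda(y)},\qquad
J^{\bu}(y)=\sup_{0<z<y}\frac{y\log\lambda(z)}{z\log\lambda(y)},\qquad
J(y)=\max\{J^{\td}(y),J^{\bu}(y)\},
\]
where $\lambda(y-)$ is the left limit.

\begin{theorem}\label{thm:comp}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold, that $x_q\to x\in(0,1)$, and that $\lambda(x)>1$.
\begin{enumerate}[(i)]
\item If $J(y)>1$ for all $y\in(x,1]$ and $q$ is visible, a randomized polynomial-time algorithm achieves weak recovery at depth $q$.
\item Suppose that $J(y)<1$ for some $y\in(x,1]$. Let $\chi$ be the indicator that nodes $1$ and $2$ share a community at depth $q$. There is $c>0$ such that every polynomial $f$ of degree at most $N^c$ satisfies
\[
\E\big(f(A)-\chi\big)^2\ge(1-N^{-c})\,\E\chi^2 .
\]
This holds even if the coefficients of $f$ depend on the true communities of scale $y$.
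\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:comp} in Appendix~\ref{app:comp}. Part (ii) says that $f$ is essentially no better than the estimator $0$. Such a bound is the standard evidence of computational hardness in block models~\cite{SchW,SoW,CMSW}, but it is not a proof against all polynomial-time algorithms. Below, ``hard'' refers to (ii).

\subsection{Top-Down versus Bottom-Up}

If $\lambda$ is continuous at $y$, then $J^{\td}(y)=2$. Only a jump of the profile can therefore be an obstacle.

\begin{corollary}
Under Assumption~\ref{as:1}, if $\lambda$ is continuous, then every visible depth with $x_q\to x\in(0,1)$ and $\lambda(x)>1$ is weakly recoverable in polynomial time.
\end{corollary}

\begin{example}[A deep binary tree]
Take $b_q=2$, $d=\lfloor\frac12\log_2N\rfloor$ and $p_q=a\,2^{q+2}/(N\log_2N)$. The link probability doubles at each depth, as in Kleinberg's hierarchical model~\cite{Kle}, and the average degree tends to $a$. For $\alpha\in(0,1)$, depth $\lfloor\alpha d\rfloor$ has $\lambda(x)=a(1-\alpha)$. It is recoverable in polynomial time if $\alpha<1-1/a$, and not recoverable at all if $\alpha>1-1/a$. Thus $\Theta(\log N)$ depths are accessible as soon as $a>1$. The Kesten--Stigum condition in the whole graph, $\lambda(x)^2>a$, would stop at $\alpha=1-1/\sqrt a$.
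\end{example}

At a jump, the top-down step fails and the bottom-up step succeeds when $J^{\td}(y)<1<J^{\bu}(y)$. A scale $z$ that witnesses the second inequality must then satisfy $z<y/2$. The next two examples show that information flows in both directions along the tree.

\begin{example}[Fine structure makes coarse structure easy]
Take average degree $32$ and communities of size $N^{0.9}$ with internal degree $4$. Then $J(1)=4/5$, and these communities are hard. Now move half of their internal degree into sub-communities of size $N^{0.1}$. We still have $J^{\td}(1)=4/5$, but $J^{\bu}(1)=2$. The large communities, with the same internal and external degrees as before, are now recoverable in polynomial time.
\end{example}

\begin{example}[Top-down first, then bottom-up]
Take scales $(1,0.9,0.25)$, with profile values $(32,8,2)$. Then
\[
\big(J^{\td}(1),J^{\bu}(1)\big)=(6/5,\,4/5),\qquad \big(J^{\td}(0.9),J^{\bu}(0.9)\big)=(2/3,\,6/5).
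\]
The smallest communities are reached by going top-down past the first scale and bottom-up past the second. If the middle depth is dissolved and its degree is spread over the whole graph, then $J(1)=4/5$ and they become hard.
\end{example}

\section{Discussion}\label{sec:disc}

\subsection{Previous Work on Hierarchical Block Models}

The guarantees for recursive spectral bi-partitioning~\cite{Li} and for Laplacian methods~\cite{LLL} need at least logarithmic degree. For a fixed tree, \cite{DKGT} recover the hierarchy whenever the degree diverges, and at bounded degree under the assumption recalled in the introduction. We know of no earlier sharp threshold for a growing hierarchy at bounded degree. In a fixed tree all depths have scale $1$, so our theorems complement those of~\cite{DKGT} and do not contain them. Our top-down step gives a guarantee at bounded degree, but it is not recursive spectral bi-partitioning.

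\subsection{Previous Work on Many Communities}

The closest results concern the flat model, $d=1$, with $N^{1-x}$ communities. Chin, Mossel, Sohn and Wein~\cite{CMSW} proved that the Kesten--Stigum bound is achievable and that it is the low-degree threshold when $x>1/2$. For $x<1/2$ they discovered that it can be beaten, and proposed the threshold $\lambda(x)\approx\lambda(1)^x$. Their algorithm reaches it up to a factor polylogarithmic in the degree. They also placed the information-theoretic threshold for $\lambda(x)$ between $1$ and $14$. Carpentier, Giraud and Verzelen~\cite{CGV1,CGV2} proved the corresponding low-degree bound up to factors polylogarithmic in $N$, and treated denser graphs.

The two exponents in our criterion therefore originate in~\cite{CMSW}. We show how they combine along a hierarchy, and that nothing else helps low-degree polynomials. For $d=1$, our theorems also remove the factors above.

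\subsection{Origin of the Techniques}

Path matrices and graph powers come from Massouli\'e~\cite{Mas} and Abbe et al.~\cite{ABRS}. Comparing neighbourhoods through held-out edges is due to Abbe and Sandon~\cite{AS}, and graph-splitting is also used in~\cite{DKGT}. Trimming nodes with a large diagonal entry in a spectral projector appears in~\cite{MRW}. Our last clustering step is the argument of Gu\'edon and Vershynin~\cite{GV}. The proof of Theorem~\ref{thm:it}(i) is a percolation argument, as is its flat counterpart in~\cite{CMSW}.

The lower bound uses the dual certificates of Sohn and Wein~\cite{SoW}, as does~\cite{CMSW}. We normalize each subgraph by its probability in the planted model, an idea close to that of~\cite{CGV1}. The main additions here are the edge filter that lets steps be composed (Lemma~\ref{lem:filter}), the dimension reduction in Lemma~\ref{lem:td}, and an inequality that controls subgraphs mixing many depths (Lemma~\ref{lem:key}).

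\section{Conclusion}

At bounded degree, percolation decides which depths of a growing hierarchy can be recovered. Efficient recovery is governed by the jumps of the degree profile. Each jump is passed from above, passed from below, or stops all low-degree polynomials. We leave open the critical cases $\lambda(x)=1$ and $J(y)=1$, irregular trees, and unknown parameters. The exponent of our running time depends on the profile, and a practical algorithm with the same threshold would be of interest.

\begin{thebibliography}{99}\small
\bibitem{ABRS} E. Abbe, E. Boix-Adser\`a, P. Ralli, C. Sandon. Graph powering and spectral robustness. \emph{SIAM J. Math. Data Sci.}, 2020.
\bibitem{AS} E. Abbe, C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.
\bibitem{AN} K. Athreya, P. Ney. \emph{Branching Processes}. Springer, 1972.
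\bibitem{BK} J. van den Berg, H. Kesten. Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.}, 1985.
\bibitem{CGV1} A. Carpentier, C. Giraud, N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv:2509.15822.
\bibitem{CGV2} A. Carpentier, C. Giraud, N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities (II). arXiv:2511.21526.
\bibitem{CMSW} B. Chin, E. Mossel, Y. Sohn, A. Wein. Stochastic block models with many communities and the Kesten--Stigum bound. \emph{COLT}, 2025. arXiv:2503.03047.
\bibitem{DKGT} M. Dreveton, D. Kuroda, M. Grossglauser, P. Thiran. When does bottom-up beat top-down in hierarchical community detection? arXiv:2306.00833.
\bibitem{GV} O. Gu\'edon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 2016.
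\bibitem{Kle} J. Kleinberg. Small-world phenomena and the dynamics of information. \emph{NIPS}, 2001.
\bibitem{LLL} L. Lei, X. Li, X. Lou. Consistency of spectral clustering on hierarchical stochastic block models. arXiv:2004.14531.
\bibitem{Li} T. Li, L. Lei, S. Bhattacharyya, K. Van den Berge, P. Sarkar, P. Bickel, E. Levina. Hierarchical community detection by recursive partitioning. \emph{J. Amer. Statist. Assoc.}, 2022.
\bibitem{Mas} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{STOC}, 2014.
\bibitem{MRW} S. Mohanty, P. Raghavendra, D. Wu. Robust recovery for stochastic block models, simplified and generalized. \emph{STOC}, 2024.
\bibitem{SchW} T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 2022.
\bibitem{SoW} Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. \emph{STOC}, 2025.
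\bibitem{Tro} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\end{thebibliography}

\appendix

\section{Auxiliary Results}\label{app:aux}

\subsection{Setting}

Call the labels \emph{typical} if, for every $q$, every community at depth $q$ has $(1\pm N^{-x_{\min}/3})n_q$ nodes. By Chernoff's bound this has probability at least $1-e^{-N^c}$. In all proofs of positive results we fix typical labels.

Write $p_e$ for the link probability of a pair $e$. The \emph{scale of a pair} is that of the smallest community containing it. Since $p_q=\sum_{u\le q}w_u/n_u$,
\begin{equation}\label{eq:p}
w_q/n_q\le p_q\le C/n_q,\qquad \sum_jp_{ij}\le C .
\end{equation}
Let $G^{\le y}$ be the graph of edges of scale at most $y$. If $r$ is the first depth with $x_r\le y$, its expected degrees are, up to a factor $1+o(1)$,
\[
\Lambda_r+\sum_{u<r}w_u\frac{n_r}{n_u}\le\mu_N([0,y+\delta])+CN^{-\delta}\qquad\text{for every }\delta>0 .
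\]
Hence they are at most $\lambda(y)+o(1)$.

\paragraph{Admissible scales.}
Call $x$ \emph{admissible} if $\lambda(x)>1$ and $\lambda(x')<\lambda(x)$ for all $x'<x$. For such an $x$ we fix a depth $s=s_N(x)$ with
\begin{equation}\label{eq:s}
x_s\to x,\qquad \Lambda_s\to\lambda(x),\qquad w_s\ge(\log N)^{-2}.
\end{equation}
To find it, take $\delta_N\to0$ so slowly that $\mu_N([0,x+\delta_N])\to\lambda(x)$. Let $s$ be the first depth with $x_s\le x+\delta_N$ and $w_s\ge(\log N)^{-2}$. As $d\le\log_2N$, the depths skipped by the second condition have total weight $o(1)$. So $\Lambda_s\to\lambda(x)$, and admissibility forces $x_s\to x$.

Once $x$ is fixed, the communities at depth $s$ are called \emph{blocks}, and $n=n_s$. Expected degrees within a block tend to $\lambda(x)$. A property holds for \emph{most blocks} if the expected fraction of exceptions is at most $N^{-c}$.

\paragraph{Graph-splitting.}
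Let $\xi=1/\log N$. Independently, send each edge of $G$ to one of $\lceil(\log N)^{2/3}\rceil$ \emph{samples}, with probability $\xi$ each, and otherwise to the \emph{base graph} $G^0$. Thus $G^0$ receives each edge with probability $1-o(1)$.

Samples are opened in order. A pair is \emph{used} if it is an edge of $G^0$ or of an opened sample. Given everything opened so far, the next sample contains no used pair, and it contains the other pairs $e$ independently, with probabilities in $[\xi p_e,\xi p_e(1+2p_d)]$. In each proof, $E_1,E_2,\dots$ denote newly opened samples and also their adjacency matrices.

\subsection{Local and Spectral Estimates}

Fix an admissible $x$ and put $t_\delta=\lfloor\delta\log N\rfloor$. A node of a block $B$ is \emph{$\delta$-deep} if it starts a path of length $t_\delta$ in $G^0[B]$. A pair is $\delta$-deep if its nodes are $\delta$-deep and lie in one block.

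\begin{lemma}\label{lem:local}
\begin{enumerate}[(i)]
\item Let $\bar\lambda>\max\{1,\lambda(y)\}$. With probability $1-N^{-10}$, for all $t$, every ball of radius $t$ in $G^{\le y}$ has at most $C\bar\lambda^t\log N$ nodes.
\item For every $\delta>0$ there is $\kappa>0$ with the following property. The probability that a given node of $B$ is $\delta$-deep, while its ball of radius $t_\delta$ in $G^0[B]$ has fewer than $N^\kappa$ nodes, is at most $N^{-\kappa}$.
\item Let $1<\theta<\lambda(x)$. There are $c_1,\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and $\sqrt{\log N}\le t\le\delta_0\log N$. Call $i\in B$ \emph{fertile} if at least $\theta^t$ nodes are joined to $i$ by a path of length $t$ that extends, by $t_\delta$ edges at each end, to a path of $G^0[B]$. Then most blocks contain at least $2c_1n$ fertile nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sizes of spheres are dominated by the generations $Z_t$ of a Poisson branching process with mean $a<\bar\lambda$. Choose $u_0>0$ with $a(e^u-1)\le\bar\lambda u$ on $[0,u_0]$. Induction gives $\E\exp(u_0Z_t/\bar\lambda^t)\le e^{u_0}$. Apply Markov's inequality and a union bound.

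For (ii) and (iii), explore $G^0[B]$ from a node in breadth-first order. Until $m$ nodes are found, the exploration can be coupled with a Poisson branching process whose mean $a=a_N$ tends to $\lambda(x)$. By Poisson approximation, typicality and~\eqref{eq:p}, the coupling fails or a cycle appears with probability $O(m^2N^{-x_{\min}/3})$.

(ii) Let $Z$ be Poisson with mean $ak$. As $k\to\infty$, $\E[k/Z;Z>0]\to1/a$, uniformly for $a$ near $\lambda(x)$. So this expectation is at most some $\vartheta_1<1$ for $k\ge k_0$. For $\beta\in(0,1)$, the quantity $\E[(k/Z)^\beta;Z>0]$ is then at most $\vartheta_1^\beta$ if $k\ge k_0$, by Jensen's inequality, and at most $k_0^\beta(1-e^{-ak_0})$ if $1\le k<k_0$. For small $\beta$ both bounds are below some $\vartheta<1$. Hence $\E[Z_t^{-\beta};Z_t>0]\le\vartheta^t$, and $\pr(0<Z_{t_\delta}<N^\kappa)\le N^{\beta\kappa}\vartheta^{t_\delta}$. Take $\kappa$ small.

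(iii) By monotonicity we may lower the mean to a fixed $a\in(\theta,\lambda(x))$. The individuals with infinitely many descendants form a branching process with mean $a$ that never dies, and its generations grow like a positive multiple of $a^t$ almost surely~\cite[Chapter I]{AN}. With positive probability the root has two such children. For small $\delta_0$ the coupling holds up to depth $t+t_\delta$ with probability $1-o(1)$. So each node is fertile with probability at least some $3c_1>0$.

Fertility is an increasing event, witnessed within distance $t+t_\delta$. By the van den Berg--Kesten inequality~\cite{BK}, the probability that two increasing events have disjoint witnesses is at most the product of their probabilities. The variance of the number of fertile nodes of $B$ is therefore at most the expected number of ordered pairs of $B$ within distance $2(t+t_\delta)$. This is $nN^{O(\delta_0)}\le n^{3/2}$. Chebyshev's inequality concludes.
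\end{proof}

From now on we assume that the bounds in (i) hold, for $G=G^{\le1}$ and for the finitely many other values of $(y,\bar\lambda)$ that occur. In particular, degrees are $O(\log N)$. The exceptional event is negligible in every estimate, and a procedure that exceeds its bound on time or output size returns the empty set.

Let $\Pi_u$ be the orthogonal projector onto vectors that are constant on the communities at depth $u$, and let $\bar P=\sum_uw_u\Pi_u$. With $\Pi_{-1}=0$, the matrix $\bar P$ has eigenvalue $\Lambda_u$ on the range of $\Pi_u-\Pi_{u-1}$, and it vanishes on the kernel of $\Pi_d$. The matrix $P=(p_{ij})$, with $p_d$ on the diagonal, satisfies $\|P-\bar P\|\le N^{-c}$.

\begin{lemma}\label{lem:power}
Let $F$ be a symmetric matrix determined before $E_1,\dots,E_k$ are opened, where $k=O(\sqrt{\log N})$. Suppose that $\|F\|\le1$ and that the rows of $F$ have norm at most $N^{-\kappa}$, for a constant $\kappa>0$. With probability $1-N^{-5}$,
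\[
\big\|\xi^{-j}FE_1\cdots E_jF-F\bar P^jF\big\|\le N^{-c}\qquad\text{for all }j\le k .
\]
\end{lemma}

\begin{proof}
The difference is the sum over $i\le j$ of $L(E_i/\xi-\bar P)R$, where $L=\xi^{1-i}FE_1\cdots E_{i-1}$ and $R=\bar P^{j-i}F$. We have $(\log N)^{O(k)}=N^{o(1)}$. So $L$ and $R$ have norm $N^{o(1)}$, and the columns $L_a$ of $L$ and rows $R_b^\top$ of $R$ have norm at most $N^{-\kappa+o(1)}$.

Condition on everything before $E_i$. Then $E_i/\xi-\bar P$ is a centred matrix $Z$ plus a matrix of norm $N^{-c}$. Moreover,
\[
LZR=\sum_{a<b}Z_{ab}\,(L_aR_b^\top+L_bR_a^\top)
\]
is a sum of independent centred matrices $X_{ab}$ of norm at most $N^{-2\kappa+o(1)}$, and
\[
\sum_{a<b}\E X_{ab}X_{ab}^\top\preceq2\sum_{a\ne b}\Var(Z_{ab})\|R_b\|^2L_aL_a^\top\preceq N^{-2\kappa+o(1)}LL^\top .
\]
The sum of the $\E X_{ab}^\top X_{ab}$ is bounded in the same way. The matrix Bernstein inequality~\cite{Tro} says that if the terms have norm at most $b$ and both variance sums have norm at most $v$, then the sum has norm $O(\sqrt{v\log N}+b\log N)$ with probability $1-N^{-10}$. Here this is $N^{-\kappa+o(1)}$.
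\end{proof}

\subsection{Lists}

We regard sets of ordered pairs, and graphs, as relations, and write $\circ$ for composition. An unordered pair belongs to a relation if one of its orderings does.

\begin{definition}
Let $x$ be admissible and $y\ge x$. Consider a relation $\Gamma$ with $|\Gamma|\le N^{1+y+\delta}$, computed from $G^0$ and $O(\sqrt{\log N})$ samples.
\begin{itemize}
\item It is a \emph{rough $\delta$-list} for $(y,x)$ if $|\Gamma\cap B^2|\ge N^{-\delta}n^2$ for most blocks $B$.
\item It is a \emph{$\delta$-list} for $(y,x)$ if $\E\sum_{e\notin\Gamma,\ e\text{ $\delta$-deep}}p_e\le N^{1-c}$ for some $c>0$.
\end{itemize}
Property $\cL(y,x)$ states that, for every $\delta>0$, a $\delta$-list for $(y,x)$ can be computed in polynomial time.
\end{definition}

Both notions become stronger as $\delta$ decreases. Property $\cL(1,x)$ is trivial. A list for $(y,x)$ is also a list for $(y,x')$ when $x'<x$ is admissible, because smaller blocks have fewer deep pairs.

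\begin{lemma}[Completion]\label{lem:complete}
For every $\delta>0$ and every small enough $\delta'>0$, a rough $\delta'$-list for $(y,x)$ can be turned into a $\delta$-list for $(y,x)$, in polynomial time and with two more samples.
\end{lemma}

\begin{proof}
Choose $\delta_1\le\delta$ so that balls of radius $t_{\delta_1}$ in $G$ have at most $N^{\delta/4}$ nodes. Take $\kappa$ from Lemma~\ref{lem:local}(ii) for $\delta_1$, and let $\delta'\le\min\{\kappa,\delta,x_{\min}\}/4$. Let $R$ relate nodes within distance $t_{\delta_1}$ in $G^0$. From the rough list $\Gamma_0$, form
\[
\Gamma=R\circ E_1\circ\Gamma_0\circ E_2\circ R .
\]
Its size is at most $|\Gamma_0|N^{\delta/2+o(1)}\le N^{1+y+\delta}$.

Suppose that $|\Gamma_0\cap B^2|\ge N^{-\delta'}n^2$, and that $i,j\in B$ each have at least $N^\kappa$ $R$-neighbours in $B$. At least $N^{-\delta'}n/4$ nodes $a\in B$ have at least $N^{-\delta'}n/4$ partners in $B$ under $\Gamma_0$. By~\eqref{eq:p} and~\eqref{eq:s}, the expected number of $E_1$-edges between these nodes and $R(i)\cap B$ is at least $N^{\kappa-\delta'-o(1)}$. So, with probability $1-e^{-N^c}$, one such $a$ is reached. In the same way, an $E_2$-edge joins a partner of $a$ to $R(j)\cap B$. Hence $(i,j)\in\Gamma$.

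A $\delta$-deep pair outside $\Gamma$ must therefore contain a node of an exceptional block, or a node that is exceptional in Lemma~\ref{lem:local}(ii). There are at most $N^{1-c}$ such nodes in expectation, and each contributes at most $C$ to $\sum p_e$.
\end{proof}

Given a procedure for a $\delta$-list, let $\Gamma^{-e}$ be its output when $G^0$ is replaced by $G^0-e$ and everything else is unchanged. The \emph{filtered graph} is
\[
H=\{e\in G^0: e\in\Gamma^{-e}\}.
\]
Computing it multiplies the running time by at most $N^2$. An edge $e\in G^0$ is \emph{faulty} in two cases: if $e\in H$ and its scale exceeds $y+2\delta$, or if $e\notin H$ and it is a $\delta$-deep pair in $G^0-e$.

\begin{lemma}[Filtering]\label{lem:filter}
Let $\theta,c_1,\delta_0$ be as in Lemma~\ref{lem:local}(iii), and let $H$ be obtained from a $\delta$-list for $(y,x)$ with $\delta\le\delta_0$.
\begin{enumerate}[(i)]
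\item The expected number of faulty edges is at most $N^{1-c}$.
\item There is $c'>0$ such that the following holds for $\sqrt{\log N}\le t\le c'\log N$. Call $i\in B$ \emph{sound} if no faulty edge lies within distance $2t$ of $i$ in $G^0$, and at least $\theta^t$ nodes of $B$ are joined to $i$ by a path of length $t$ in $H$. Then most blocks contain at least $c_1n$ sound nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Pairs are independent, and $\pr(e\in G^0)/\pr(e\notin G)\le2p_e$. So for any event $\mathcal E$,
\[
\pr(e\in G^0\text{, and }\mathcal E\text{ holds after deleting }e)\le2p_e\,\pr(\mathcal E).
\]
Take $\mathcal E=\{e\in\Gamma\}$. By~\eqref{eq:p}, the expected number of faulty edges of the first kind is at most $CN^{-y-2\delta}N^{1+y+\delta}$. For the second kind, take $\mathcal E=\{e\notin\Gamma,\ e\text{ is $\delta$-deep}\}$ and use the definition of a list.

(ii) Every edge $e$ on a path of length $t$ that witnesses fertility is a $\delta$-deep pair in $G^0-e$. So a fertile node with no faulty edge within distance $2t$ is sound. For small $c'$, part (i) and Lemma~\ref{lem:local}(i) show that, in expectation, at most $N^{1-c}$ nodes are that close to a faulty edge. Most blocks thus contain fewer than $c_1n$ of them.
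\end{proof}

\begin{lemma}[From lists to communities]\label{lem:cluster}
Let $z$ be admissible, and let $q\ge1$ be a visible depth with $\liminf x_{q-1}>z$. For small $\delta$, the graph $H$ obtained from a $\delta$-list for $(z,z)$ yields, in polynomial time, a set $U$ and disjoint clusters with the following property. With probability $1-o(1)$, we have $|U|\ge cN$ and, up to $o(N)$ nodes, the clusters are the intersections of $U$ with the communities at depth $q$.
\end{lemma}

\begin{proof}
Take $z+2\delta<\liminf x_{q-1}$, so that every edge of $H$ between two communities at depth $q$ is faulty. For a small $\kappa>0$, let $U$ be the union of the components of $H$ with at least $N^\kappa$ nodes. Lemma~\ref{lem:filter}(ii), with $t=\lfloor c'\log N\rfloor$, gives $|U|\ge cN$. Cut spanning trees of these components into connected \emph{pieces} with between $N^\kappa$ and $CN^\kappa\log N$ nodes. Let $U_0$ be the union of the pieces that lie within one community at depth $q$. Every other piece contains a faulty edge, so $|U\setminus U_0|\le N^{1-c}$ with probability $1-o(1)$.

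Put $\Delta=p_q-p_{q-1}$ and $\tau=(p_q+p_{q-1})/2$. Consider the positive semidefinite matrices $Y$ with entries in $[0,1]$ that vanish outside $U^2$ and are constant on each product of two pieces. Let $\widehat Y$ maximize $\langle E_1/\xi-\tau\one\one^\top,Y\rangle$ among them, up to an additive error of $1$. Let $Y^*_{ij}$ indicate that $i,j\in U_0$ share a community at depth $q$. This matrix is feasible.

If $F$ is the projector onto the span of the indicators of the pieces, every feasible $Y$ satisfies $Y=FYF$ and $\tr Y\le N$. Lemma~\ref{lem:power} gives $|\langle E_1/\xi-P,Y\rangle|\le N^{1-c}$, and so
\[
\sum_{i,j\in U}(P_{ij}-\tau)(Y^*_{ij}-\widehat Y_{ij})\le N^{1-c}.
\]
A term with $i,j\in U_0$ is at least $\frac\Delta2|Y^*_{ij}-\widehat Y_{ij}|$. Any other term is at least this quantity minus $P_{ij}$, and these $P_{ij}$ sum to at most $C|U\setminus U_0|$. Since $\Delta=w_q/n_q$ and $q$ is visible,
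\[
\sum_{i,j}|\widehat Y_{ij}-Y^*_{ij}|\le N^{1-c}n_q .
\]

Draw $\lceil K_q\log N\rceil$ independent uniform pivots from $[N]$. Assign each node $j$ to the first pivot $i$ with $\widehat Y_{ij}>1/2$, if there is one. The expected number of nodes for which some pivot gives a different answer under $\widehat Y$ and $Y^*$ is $O(N^{1-c}\log N)$. Under $Y^*$, a community that meets $U_0$ in $u$ nodes is recovered on $U_0$ unless no pivot falls among these nodes. The expected loss is at most $ue^{-u\log N/n_q}\le n_q/\log N$ per community, which is $o(N)$ in total.
\end{proof}

\section{Proofs for Section~\ref{sec:it}}\label{app:it}

\subsection{Proof of Theorem~\ref{thm:it}(i)}

Choose $\delta>0$ with $x+\delta<1$ and $\lambda(x+\delta)<1$. Let $r$ be the last depth with $x_r>x+\delta$, so that $K_q/K_r\to\infty$. Generate $G$ as a union of layers $u=0,\dots,d$, independent given the labels. Layer $u$ joins each pair within a community at depth $u$ with probability $(p_u-p_{u-1})/(1-p_{u-1})$. Reveal all layers, and the first $r$ digits of every label.

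Let $\mathcal C_j$ be the component of $j$ in the union of the layers $u>r$. For typical labels this graph has expected degrees at most $1-\eta$, for some $\eta>0$. Hence $\E|\mathcal C_j|\le1/\eta$.

Fix a constant $L$, and revealed data for which $|\mathcal C_j|\le L$ and $i\notin\mathcal C_j$. Consider a typical labelling in which $i$ and $j$ share a community at depth $q$. For each of the $K_q/K_r$ vectors $g\in\prod_{u=r+1}^q\mathbb Z/b_u\mathbb Z$, add $g$ to digits $r+1,\dots,q$ of all labels in $\mathcal C_j$. In the likelihood, only the factors for absent edges of layers $u>r$ between $\mathcal C_j$ and its complement change. Their product was at most $1$, and is now at least $e^{-CL}$. The new labels of $i$ and $j$ determine $g$, so the map is injective. Therefore
\[
\pr(\text{labels typical, $i$ and $j$ share a community at depth }q\mid\text{data})\le e^{CL}K_r/K_q=o(1).
\]

Now fix an estimator and $\varepsilon>0$. Let $\Gamma$ be the set of ordered pairs that share a cluster of size at most $n_q/\varepsilon$, so $|\Gamma|\le Nn_q/\varepsilon$. Let $T$ count the pairs of $\Gamma$ that share a true community. Separating the pairs with $|\mathcal C_j|>L$, and those with $|\mathcal C_j|\le L$ and $i\in\mathcal C_j$, we get
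\[
\E[T;\text{ labels typical}]\le o(1)\frac{Nn_q}\varepsilon+\frac{2Nn_q}{\eta L}+NL .
\]
As $L$ is arbitrary, this is $o(Nn_q)$.

There are at most $\varepsilon K_q$ larger clusters, and for typical labels they contribute at most $2\varepsilon$ to the accuracy. If the accuracy is at least $3\varepsilon$, the Cauchy--Schwarz inequality gives $T\ge(\varepsilon N)^2/K_q=\varepsilon^2Nn_q$. This has probability $o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:it}(ii)}

If $\lambda$ jumps at $x$, put $z=x$. Otherwise there is an admissible $z<x$. In both cases $z$ is admissible and $\liminf x_{q-1}>z$, by Assumption~\ref{as:2} in the first case. By Lemma~\ref{lem:cluster}, it suffices to construct, with no limit on time, a $2\delta$-list for $(z,z)$ for every $\delta>0$.

Take $\delta'$ as in the proof of Lemma~\ref{lem:complete}, and let $\kappa=\delta'/3$. Make each node a \emph{seed} independently with probability $N^{-\kappa}$. A \emph{guess} is a partition of the seeds into classes of size at most $2n$. With probability $1-e^{-N^c}$, there are at most $\exp(N^{1-\kappa+o(1)})$ guesses and every block has at least $N^{-\kappa}n/2$ seeds.

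For each guess $g$, apply the procedure of Lemma~\ref{lem:complete} to the relation ``same class'', always with the same two samples. This gives a relation $\Gamma_g$ of size at most $N^{1+z+\delta}$. For the true guess $g^*$ the input is a rough $\delta'$-list, so $\Gamma_{g^*}$ is a $\delta$-list.

Open a third sample $E$ and start from $\Gamma=\emptyset$. While some $\Gamma_g$ contains at least $N^{1-\kappa/3}$ edges of $E$ that are not in $\Gamma$, add $\Gamma_g$ to $\Gamma$. Since $|E|\le N$ with probability $1-e^{-N^c}$, there are at most $N^{\kappa/3}$ rounds. So $|\Gamma|\le N^{1+z+2\delta}$, and $\Gamma$ belongs to a family of at most $\exp(N^{1-2\kappa/3+o(1)})$ unions that is determined before $E$ is opened.

Suppose that a member of this family misses unused pairs of $\Gamma_{g^*}$ with $\sum p_e\ge2N^{1-\kappa/3}/\xi$. By Chernoff's bound, the procedure can stop at this member with probability at most $\exp(-N^{1-\kappa/3}/4)$. A union bound excludes all such members. The used pairs have $\sum p_e\le CNp_d\log N\le N^{1-c}$. Hence $\Gamma$ is a $2\delta$-list. \qed

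\section{Proofs for Section~\ref{sec:comp}}\label{app:comp}

\subsection{Proof of Theorem~\ref{thm:comp}(i)}

The two steps of Section~\ref{sec:hcd} are the following lemmas, proved in the next subsections. In both, $x$ is any admissible scale and $y\ge x$.

\begin{lemma}[Top-down step]\label{lem:td}
If $\cL(y,x)$ holds and $\lambda(x)^2>\lambda(y)$, then $\cL(x,x)$ holds.
\end{lemma}

\begin{lemma}[Bottom-up step]\label{lem:bu}
If $\cL(y,x)$ holds, then so does $\cL(y',x)$, where $y'=x\log\lambda(y)/\log\lambda(x)$.
\end{lemma}

Let $\mathcal Y$ consist of $1$ and of the admissible $z$ for which $\cL(z,z)$ holds, and put $y_*=\inf\mathcal Y$. Since $\cL$ allows an arbitrary slack $\delta$, property $\cL(y_*,z)$ holds for every admissible $z\le y_*$. We show that $\lambda(y_*)>1$ and $J(y_*)>1$ cannot both hold.

Suppose first that $J^{\td}(y_*)>1$. Then $\lambda(z)^2>\lambda(y_*)$ for some $z<y_*$. Replace $z$ by the smallest point with the same value of $\lambda$, which is admissible. Lemma~\ref{lem:td} gives $z\in\mathcal Y$, a contradiction.

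Suppose next that $J^{\bu}(y_*)>1$. The function $\varphi(u)=u^{-1}\log\lambda(u)$ is upper semicontinuous on $[x_{\min},y_*]$. Let $z$ be its largest maximizer. Then $z<y_*$ and $\varphi(z)>0$, and maximality implies that $z$ is admissible. The set of $y\in[z,y_*]$ for which $\cL(y,z)$ holds contains its infimum $y_1$, again because of the slack. If $y_1>z$, Lemma~\ref{lem:bu} puts the smaller number $y_1\varphi(y_1)/\varphi(z)\ge z$ in this set. So $y_1=z$ and $z\in\mathcal Y$, again a contradiction.

Now let $x$ be the scale in the theorem. The hypothesis gives $y_*\le x$. If $y_*<x$, choose $z\in\mathcal Y$ with $z<x$. If $y_*=x$, then $J(x)\le1$, so $\lambda$ jumps at $x$, and we take $z=x$. In both cases $z$ is admissible, $\cL(z,z)$ holds, and $\liminf x_{q-1}>z$. Lemma~\ref{lem:cluster} concludes. \qed

\subsection{Proof of Lemma~\ref{lem:td}}

By Lemma~\ref{lem:complete}, it suffices to build a rough $3\varepsilon$-list for $(x,x)$, for each small $\varepsilon>0$. Choose constants with
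\[
\lambda(y+2\delta)<\bar\lambda<\theta_0^2,\qquad 1<\theta_0<\theta<\lambda(x),\qquad 0<\delta\le\delta_0 .
\]
Let $H$ be the filtered graph of a $\delta$-list for $(y,x)$. Put $\ell=\lceil\sqrt{\log N}\,\rceil$. Let $R_{ij}=1$ if $H$ has a path of length $\ell$ from $i$ to $j$, and $R_{ij}=0$ otherwise. These paths can be enumerated in time $N^{1+o(1)}$. By Lemma~\ref{lem:local}(i), the row sums of $R$ are at most $1/\rho$, where $\rho=e^{-C\ell}=N^{-o(1)}$.

\paragraph{Step 1: $R$ has few large eigenvalues.}
Let $m=\lfloor c_2\log N/\ell\rfloor$ for a small $c_2>0$. Each nonzero term of $\tr R^{2m}$ comes from a closed walk in $H$ made of $2m$ paths of length $\ell$.

Call a starting node bad if its ball of radius $2m\ell$ in $G^0$ contains a faulty edge or a cycle. The expected number of cycles of length $k$ is at most $NC^kp_d$. With Lemma~\ref{lem:filter}(i), this bounds the expected number of bad nodes by $N^{1-c+O(c_2)}$. Each contributes at most $\rho^{-2m}=N^{O(c_2)}$ to the trace. For small $c_2$, their expected total contribution is at most $N$.

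From any other node, the walk spans a tree in $G^{\le y+2\delta}$. It crosses each edge of the tree at least twice, so the tree has at most $m\ell$ edges. Each of the $2m$ paths runs inside the part already visited and then leaves it for good. Up to the names of the nodes, such a path is determined by its last old node. So there are at most $(m\ell+1)^{2m}=N^{o(1)}$ shapes, each with at most $N\bar\lambda^{m\ell}$ expected copies.

Let $\Pi$ be the projector onto the eigenvectors of $R$ with eigenvalue above $\theta_0^\ell$. Then
\[
\E\tr\Pi\le N^{1+o(1)}(\bar\lambda/\theta_0^2)^{m\ell}\le N^{1-4\kappa}
\]
for some $\kappa>0$.

\paragraph{Step 2: these eigenvectors correlate with most blocks.}
By Lemma~\ref{lem:filter}(ii), most blocks have $\one_B^\top R\one_B\ge c_1n\theta^\ell\ge\theta_0^\ell|B|+n$. Since $R\preceq\theta_0^\ell I+\rho^{-1}\Pi$, these blocks satisfy $\|\Pi\one_B\|^2\ge\rho n$.

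Obtain $F$ from $\Pi$ by setting to zero the rows and columns with $\Pi_{ii}>N^{-2\kappa}$. Then $\|F\|\le1$, and the rows of $F$ have norm at most $N^{-\kappa}$. In expectation at most $N^{1-2\kappa}$ nodes are removed, so most blocks lose at most $N^{-\kappa}n$ nodes. Hence, for most blocks,
\begin{equation}\label{eq:F}
\one_B^\top F\one_B\ge\big(\sqrt{\rho n}-\sqrt{N^{-\kappa}n}\,\big)^2\ge\rho n/4 .
\end{equation}

\paragraph{Step 3: reducing the rank.}
As $x$ is admissible, we can fix $a$ with $\lambda(x-\varepsilon)<a<\lambda(x)$. Let $b=\lambda(1)+1$, and consider the polynomial
\[
f(u)=\pr\big(\mathrm{Bin}(k,u/b)\ge ka/b\big),\qquad u\in[0,b],
\]
where $k$ is a large constant multiple of $\ell$. Its values lie in $[0,1]$, and the absolute values of its coefficients sum to at most $3^k=N^{o(1)}$. By Hoeffding's inequality, $f(\Lambda_u)\ge1/2$ for $u\le s$, and $f(\Lambda_u)\le\rho^3$ when $x_u\le x-\varepsilon$. Also $f(0)=0$. So $f(\bar P)\succeq\Pi_s/2$, and $f(\bar P)$ has at most $N^{1-x+\varepsilon}$ eigenvalues above $\rho^3$.

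Lemma~\ref{lem:power}, followed by symmetrization, gives an estimate of $Ff(\bar P)F$ with error at most $\rho^3$ in operator norm. Let $W$ be the part of this estimate with eigenvalues above $2\rho^3$. By Weyl's inequality, $W$ has rank at most $N^{1-x+\varepsilon}$. Therefore
\[
\|W\|_F^2\le4N^{1-x+\varepsilon},\qquad W\succeq\tfrac12F\Pi_sF-3\rho^3I .
\]
For a block that satisfies~\eqref{eq:F},
\[
\one_B^\top W\one_B\ge\frac{(\one_B^\top F\one_B)^2}{2|B|}-3\rho^3|B|\ge\rho^3|B| .
\]

\paragraph{Step 4: rounding.}
Let $\Gamma_0=\{(i,j):W_{ij}\ge\rho^3/(4n)\}$. The Frobenius bound gives $|\Gamma_0|\le N^{1+x+\varepsilon+o(1)}$. There are $N^{1-x+o(1)}$ blocks, so most satisfy $\sum_{i,j\in B}W_{ij}^2\le N^{2\varepsilon}$. For most blocks, the entries of $W$ in $\Gamma_0\cap B^2$ also sum to at least $\rho^3|B|/2$. By the Cauchy--Schwarz inequality,
\[
|\Gamma_0\cap B^2|\ge\rho^6|B|^2/(4N^{2\varepsilon})\ge N^{-3\varepsilon}n^2 .
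\]
So $\Gamma_0$ is a rough $3\varepsilon$-list. \qed

\subsection{Proof of Lemma~\ref{lem:bu}}

We build a rough $\varepsilon$-list for $(y',x)$, for each small $\varepsilon>0$. Choose $1<\theta<\lambda(x)$, $0<\delta\le\delta_0$ and $\bar\lambda>\lambda(y+2\delta)$ such that $x\log\bar\lambda/\log\theta<y'+\varepsilon/4$. Let $H$ be the filtered graph of a $\delta$-list for $(y,x)$. Put $t=\lfloor c_2\log N\rfloor$, with $c_2$ so small that Lemma~\ref{lem:filter}(ii) applies and the bound $V=C\bar\lambda^t\log N$ of Lemma~\ref{lem:local}(i) is at most $N^{\varepsilon/2}$.

Let $R$ relate two nodes if they are within distance $t$ in $H$ and both have at most $V$ nodes within that distance. With the bounded integer $h=\lceil\log n/(t\log\theta)\rceil$, put
\[
\Gamma_0=R\circ E_1\circ R\circ\dots\circ E_{h-1}\circ R .
\]
Then
\[
|\Gamma_0|\le N(CV\log N)^h\le N^{1+o(1)}\,V\,n^{\log\bar\lambda/\log\theta}\le N^{1+y'+\varepsilon}.
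\]

Fix a block $B$ with at least $c_1n$ sound nodes. Near a sound node $a$, the graph $H$ is contained in $G^{\le y+2\delta}$. So $a$ and all nodes within distance $t$ of it pass the test in the definition of $R$. We may thus fix $R_a\subset R(a)\cap B$ of size $g=\lceil\theta^t\rceil$. Each node belongs to at most $V$ of the sets $R_a$.

Let $S\subset B$ be determined before $E_j$ is opened, with $g\le|S|\le n/V$. At least $c_1n/2$ sound nodes lie outside $S$ and form no used pair with $S$. By~\eqref{eq:p} and~\eqref{eq:s}, each of them has an $E_j$-edge to $S$ independently, with probability at least
\[
\pi=\frac{|S|}{2n\log^3N}.
\]
Thin these events to probability exactly $\pi$, and let $S'$ be the union of the selected sets $R_a$. Since $\pi V\le1$, a node that lies in $k$ of the available sets is covered with probability at least $k\pi/2$. So $\E|S'|\ge c_1n\pi g/4$. Each selection changes $|S'|$ by at most $g$, so the Efron--Stein inequality gives $\Var|S'|\le2n\pi g^2$. As $n\pi\ge N^c$, we obtain
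\[
|S'|\ge|S|\,g/\log^4N\qquad\text{with probability }1-N^{-c}.
\]

Start from $S=R_i$ for a sound node $i$. Apply this bound $h-1$ times, discarding nodes whenever the size exceeds $\lfloor n/V\rfloor$. Since $g^h\ge n$, node $i$ has at least $\lfloor n/V\rfloor$ partners in $B$ with probability $1-N^{-c}$. By Markov's inequality, with probability $1-N^{-c}$ this holds for half of the sound nodes of $B$. Then $|\Gamma_0\cap B^2|\ge N^{-\varepsilon}n^2$. Lemma~\ref{lem:complete} concludes. \qed

\subsection{Proof of Theorem~\ref{thm:comp}(ii)}

Since $J^{\td}(y)<1$, the profile jumps at $y$. Let $r<q$ be the depth that produces this jump. Condition on the first $r$ digits of all labels. With probability at least $(1-N^{-c})/K_r$, nodes $1$ and $2$ lie in one community at depth $r$, with $M=(1\pm N^{-x_{\min}/3})n_r$ nodes. We work on this event and inside this community. The other entries of $A$ are independent of its edges and of its remaining digits, so we condition on them as well. The remaining digits are independent and uniform.

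Now $\E\chi=K_r/K_q\le N^{-c}$. Let $\bar\chi=\chi-\E\chi$, and let $D=\lfloor N^{c_3}\rfloor$ for a small $c_3>0$. We construct a random variable $\Psi$ such that
\begin{equation}\label{eq:dual}
\E[\Psi f]=\E[\bar\chi f]\ \text{ whenever }\deg f\le D,\qquad\text{and}\qquad\E\Psi^2\le N^{-c}\Var\chi .
\end{equation}
Then $\E(f-\bar\chi)^2=\Var\chi-\E\Psi^2+\E(f-\Psi)^2\ge(1-N^{-c})\Var\chi$. Averaging over the conditioning proves the theorem.

Put $\bar p=\E p_e$ and $X_e=p_e-\bar p$. By symmetry, $X_e$ has mean zero given the label of either end of $e$. For a graph $\gamma$, viewed as a set of pairs, write $X^\gamma=\prod_{e\in\gamma}X_e$ and $p^\gamma=\prod_{e\in\gamma}p_e$.

Given a set $U$ of nodes, call $\gamma$ \emph{$U$-rooted} if each of its components meets $U$ and each of its nodes outside $U$ has degree at least two. Let $v(\gamma)$ be its number of nodes outside $U$, and let $\nu(\gamma)=|\gamma|-v(\gamma)$. Cut $\gamma$ at $U$ and at the $v'$ other nodes of degree at least three. This splits it into $e'$ \emph{strands}, which are paths or cycles. We have $\nu(\gamma)=e'-v'$ and $2e'\ge3v'$, so $e'\le3\nu(\gamma)$.

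\begin{lemma}\label{lem:key}
There is $\omega\le N^{-c}$ such that, for every $U$, every $U$-rooted $\gamma$ and all labels $\sigma_U$ on $U$,
\[
M^{v(\gamma)}\,\E[X^\gamma\mid\sigma_U]^2\le\omega^{\nu(\gamma)}\,\E[p^\gamma\mid\sigma_U].
\]
\end{lemma}

We prove the lemma in the next subsection. Let $\mathcal G$ be the set of nonempty $\{1,2\}$-rooted graphs with at most $D$ edges. Define
\[
\phi_\alpha=\prod_{e\in\alpha}(A_e-\bar p),\qquad
\psi_\beta=\frac1{\E p^\beta}\prod_{e\in\beta}\frac{A_e-p_e}{1-p_e}.
\]
The $\phi_\alpha$ with $|\alpha|\le D$ span the polynomials of degree at most $D$. Conditioning on the labels shows that the $\psi_\beta$ are orthogonal and that, for $\beta\in\mathcal G$,
\[
\E\psi_\beta^2\le\frac{(1-p_d)^{-D}}{\E p^\beta}\le\frac2{\E p^\beta},\qquad
\E[\psi_\beta\phi_\alpha]=\one\{\beta\subset\alpha\}\,\frac{\E[p^\beta X^{\alpha\setminus\beta}]}{\E p^\beta}.
\]
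Let $\Psi=\sum_{\beta\in\mathcal G}\kappa_\beta\psi_\beta$, where the coefficients are defined recursively on $\mathcal G$ by
\begin{equation}\label{eq:rec}
\kappa_\alpha=\E[\bar\chi X^\alpha]-\sum_{\beta\in\mathcal G,\ \beta\subsetneq\alpha}\kappa_\beta\,\frac{\E[p^\beta X^{\alpha\setminus\beta}]}{\E p^\beta}.
\end{equation}

\paragraph{The identity in~\eqref{eq:dual}.}
By construction, $\E[\Psi\phi_\alpha]=\E[\bar\chi\phi_\alpha]$ for $\alpha\in\mathcal G$. Both sides vanish if $\alpha$ is empty. If $\alpha$ has a node of degree one outside $\{1,2\}$, that node belongs to no $\beta\in\mathcal G$ with $\beta\subset\alpha$, and averaging over its label makes both sides zero. In the remaining case, let $\alpha_1$ be the union of the components that miss $\{1,2\}$. Each side equals $\E X^{\alpha_1}$ times its value at $\alpha\setminus\alpha_1$, which is empty or in $\mathcal G$.

\paragraph{The norm bound in~\eqref{eq:dual}.}
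Let $\beta\subsetneq\alpha$ both lie in $\mathcal G$. Then $\alpha\setminus\beta$ is rooted at the nodes of $\beta$ together with $1$ and $2$. Its parameters are $v(\alpha)-v(\beta)$ and $\nu(\alpha)-\nu(\beta)$. Lemma~\ref{lem:key} and the Cauchy--Schwarz inequality give
\begin{align*}
\E[p^\beta X^{\alpha\setminus\beta}]^2&\le\omega^{\nu(\alpha)-\nu(\beta)}M^{v(\beta)-v(\alpha)}\,\E p^\beta\,\E p^\alpha,\\
\E[\bar\chi X^\alpha]^2&\le\omega^{\nu(\alpha)}M^{-v(\alpha)}\,\Var\chi\;\E p^\alpha .
\end{align*}
Define $k_\alpha\ge0$ by $\kappa_\alpha^2=k_\alpha^2\,\omega^{\nu(\alpha)}M^{-v(\alpha)}\Var\chi\;\E p^\alpha$. Then~\eqref{eq:rec} yields $k_\alpha\le1+\sum_{\beta\subsetneq\alpha}k_\beta$. So $k_\alpha$ is at most the number of increasing chains in $\mathcal G$ that end at $\alpha$. Every member of such a chain is a union of strands of $\alpha$. Hence $k_\alpha\le(e')^{e'}\le D^{3\nu(\alpha)}$.

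A strand is described by its two ends and its length. So at most $(D+2)^{9\nu}$ rooted isomorphism types in $\mathcal G$ have a given value of $\nu\ge1$. Each type has at most $M^v$ copies. Therefore
\[
\E\Psi^2\le2\sum_{\alpha\in\mathcal G}\frac{\kappa_\alpha^2}{\E p^\alpha}\le2\Var\chi\sum_{\nu\ge1}\big((D+2)^{15}\omega\big)^\nu\le N^{-c}\Var\chi
\]
when $c_3$ is small. \qed

\subs{}ection{Proof of Lemma~\ref{lem:key}}

\paragraph{Step 1: restating the hypothesis.}
For $r\le t\le d$, put $m_t=MK_r/K_t$ and $\gamma_t=\log m_t/\log M$. Let
\[
L_t=\sum_{u\ge t}m_u(p_u-p_{u-1})\quad(r<t\le d+1),\qquad L_r=Mp_r+L_{r+1}=M\bar p .
\]
By the definition of $J$, we have $\lambda(z)\le\lambda(y)^{J(y)\min\{1/2,\,z/y\}}$ for all $z<y$. Weak convergence gives $L_r\ge\lambda(y)-o(1)$ and, for any fixed $\delta>0$, $L_t\le\lambda(x_t+\delta)+\delta$ uniformly in $t>r$. For these $t$, the scale $x_t$ is at least $x_{\min}$ and is bounded away from $y$. Also $\gamma_t=x_t/y+o(1)$. Taking $\delta$ small, we find constants $\eta,\eta_0\in(0,1)$ such that
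\begin{equation}\label{eq:h}
h_t:=(1-\eta)\min\{\tfrac12,\gamma_t\}\quad\text{satisfies}\quad L_t\le L_r^{h_t}\ \ (t>r),\qquad \gamma_t\ge h_t+\eta_0\ \ (t\ge r).
\end{equation}
The $h_t$ lie in $[0,1/2]$ and are non-increasing in $t$.

\paragraph{Step 2: averaging along a strand.}
Let $I_t$ indicate that the two ends of a strand share a community at depth $t$. As an operator on functions of a uniform label, the kernel $Mp$ has eigenvalues $L_t$, with the same nested eigenspaces as $\bar P$. Take a strand of length $k$, average the product of its $p_e$ over the interior labels, and multiply by $M^{k-1}$. The result is
\[
p^{(k)}=\sum_{t=r}^d\frac{L_t^k-L_{t+1}^k}{m_t}\,I_t .
\]
Centring removes the constant eigenfunction, so the same operation on the $X_e$ gives $X^{(k)}=p^{(k)}-L_r^k/M$.

Put $Q^{(k)}=L_r^k/M$, $g^{(k)}_r=L_{r+1}^k/M$, and $g^{(k)}_t=(L_t^k-L_{t+1}^k)/m_t$ for $t>r$. The ratio $L_{r+1}/L_r$ is at most $1-c_0$, for a constant $c_0>0$. Hence
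\begin{equation}\label{eq:strand}
|X^{(k)}|\le\sum_{t=r}^dg^{(k)}_tI_t,\qquad p^{(k)}\ge c_0Q^{(k)},\qquad p^{(k)}\ge c_0\,g_t^{(k)}I_t\quad(r\le t\le d).
\end{equation}
With $u=k\log L_r/\log M$, we have $Q^{(k)}=M^{u-1}$ and, by~\eqref{eq:h}, $g_t^{(k)}\le M^{h_tu-\gamma_t}$ for all $t\ge r$.

\paragraph{Step 3: colouring the strands.}
Let $\mathcal X=M^{v(\gamma)}\E[X^\gamma\mid\sigma_U]$ and $\mathcal P=M^{v(\gamma)}\E[p^\gamma\mid\sigma_U]$. We must show that $\mathcal X^2\le\omega^{\nu(\gamma)}\mathcal P$.

Expand the first bound of~\eqref{eq:strand} by giving each strand a colour $t\in\{r,\dots,d\}$. This bounds $|\mathcal X|$ by a sum of at most $(d+1)^{e'}$ terms of the form
\[
T=M^{v'}\;\pr(I_t=1\text{ for each strand and its colour }t\mid\sigma_U)\prod_{\text{strands}}g_t^{(k)} .
\]
Fix a colouring with $T>0$. Form the multigraph whose edges are the strands, with $U$ merged into one vertex. Let $\mathrm{rk}_t$ be the size of a maximal forest among the strands of colour at least $t$, and put $f_t=\mathrm{rk}_t-\mathrm{rk}_{t+1}$. The multigraph is connected, so $\sum_tf_t=v'$.

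The constraints on digit $t>r$ come from the strands of colour at least $t$. They are consistent because $T>0$, and so they hold with probability $b_t^{-\mathrm{rk}_t}$. Digits are independent, which gives
\[
T=\prod_tT_t,\qquad T_t=m_t^{f_t}\prod_{\text{strands of colour }t}g_t^{(k)} .
\]
Let $\nu_t\ge0$ be the number of strands of colour $t$ minus $f_t$, so that $\sum_t\nu_t=\nu(\gamma)$. Let $u_t$ be the sum of $u$ over these strands, and put $a_t=u_t-\nu_t$. By~\eqref{eq:h},
\[
T_t\le M^{h_tu_t-\gamma_t\nu_t}\le M^{h_ta_t-\eta_0\nu_t},\qquad
M^{f_t}\prod_{\text{strands of colour }t}Q^{(k)}=M^{a_t}.
\]

For any cut-off $t_*\in\{r,\dots,d+1\}$, bound $\mathcal P$ from below by using the second inequality of~\eqref{eq:strand} on colours $t<t_*$, and the third on colours $t\ge t_*$. The same rank computation gives
\[
\mathcal P\ge c_0^{e'}\prod_{t<t_*}M^{a_t}\prod_{t\ge t_*}T_t .
\]
Consequently,
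\[
\frac{T^2}{\mathcal P}\le c_0^{-e'}M^{-\eta_0\nu(\gamma)+S},\qquad
S=-\sum_{t<t_*}(1-2h_t)a_t+\sum_{t\ge t_*}h_ta_t .
\]

\paragraph{Step 4: choosing the cut-off.}
Choose $t_*$ to maximize $\sum_{t<t_*}a_t$. Then $\sum_{j\le t<t_*}a_t\ge0$ for every $j<t_*$, and $\sum_{t_*\le t\le j}a_t\le0$ for every $j\ge t_*$. The weights $1-2h_t$ are non-negative and non-decreasing, and the weights $h_t$ are non-negative and non-increasing. Summation by parts shows that each of the two terms of $S$ is at most zero.

Summing over colourings and using $e'\le3\nu(\gamma)$, we obtain $\mathcal X^2\le\omega^{\nu(\gamma)}\mathcal P$ with $\omega=(d+1)^6c_0^{-3}M^{-\eta_0}$. Since $d\le\log_2N$, we have $\omega\le N^{-c}$. \qed

\end{document}
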